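\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\begin{document}
\begin{center}
{\LARGE The critical H\"older exponent for least squares\\[1mm] drift estimation under small fractional noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the least squares estimator (LSE) for a discretely observed scalar equation with fractional noise of size $\e$ and Hurst index $H\in(0,1)$, when the drift is positive and only $\alpha$-H\"older continuous in the state. If $\alpha>(1-H)/2$, the LSE is asymptotically normal at rate $\e$ for suitable sample sizes $n$. If $\alpha<(1-H)/2$, it attains the slower rate $\e^{2\alpha/(1-H)}$, and for $H\ne1/2$ no choice of $n$ with $\e n\to\infty$ improves this rate in general. The same exponent is critical for the Gaussian approximation of the process itself.
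\end{abstract}

\section{Introduction}
Let $W^H$ be a fractional Brownian motion with Hurst index $H\in(0,1)$ on a filtered probability space $(\Omega,\cF,(\cF_t),P)$, given by the Mandelbrot--Van Ness integral of a two-sided $(\cF_t)$-Brownian motion. We consider an adapted solution of the scalar equation
\begin{equation}\label{sde}
X^\e_t=x_0+\int_0^t b(X^\e_s,\theta_0)\,ds+\e W^H_t\qquad(0\le t\le1),
\end{equation}
where $\theta_0\in\Theta\subset\R^d$ is to be estimated from $(X^\e_{k/n})_{k=0}^n$ as $\e\to0$ and $n\to\infty$. Our purpose is to determine how irregular the function $x\mapsto b(x,\theta)$ may be before the least squares estimator (LSE) loses the rate $\e$.

Drift estimation under small noise is well understood for regular drifts (see Kutoyants \cite{Ku} for Brownian noise and Long, Shimizu and Sun \cite{LSS} for L\'evy noise). The work closest to ours is Nakajima, Nakamura and Shimizu \cite{NNS}. For a drift that is twice differentiable in $x$, they prove that the normalized error of the LSE in \eqref{sde} converges almost surely to a Gaussian Young integral, provided that $\e n\to\infty$ and, when $H\le1/2$, that $\e n^{1-H}\to0$. Likelihood methods are treated by Nakajima and Shimizu \cite{NS} and Nakajima \cite{Na}, and Volterra equations by Gloter and Yoshida \cite{GY1,GY2}. Amorino, Puel and Shevchenko \cite{APS} correct the least squares contrast for particle systems with rough noise and Lipschitz drift.

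The equation itself needs much less regularity (see Nualart and Ouknine \cite{NO} and Catellier and Gubinelli \cite{CG}). Its zero-noise limit has been studied mainly near a zero of the drift (see Bafico and Baldi \cite{BB} and M\k{a}dry and Gassiat \cite{MG}). For positive measurable drifts and Brownian noise, Fjordholm, Musch and Pilipenko \cite{FMP} prove convergence in probability to the deterministic solution. We know of no sharp rate for H\"older drifts in this setting, either for the process or for the LSE with fractional noise.

For $\alpha$-H\"older drifts, the limit in \cite{NNS} exists as a Young integral if $\alpha>1-H$, and as a Wiener integral if $\alpha>1/2-H$. We show that the critical exponent is neither of these, but
\[
\alpha_H:=\frac{1-H}{2}.
\]
The reason is as follows. Noise and drift move the process equally fast over the distance $\ell=\e^{1/(1-H)}$. An oscillation of the drift with wavelength $\ell$ may have amplitude $\ell^\alpha$, and the noise then changes the occupation density by an oscillation of the same order. The product of the two oscillations has a nonzero mean of order $\ell^{2\alpha}$, which dominates $\e=\ell^{1-H}$ exactly when $\alpha<\alpha_H$. Such an interaction is known for Brownian noise when the drift has a period that shrinks with $\e$ (see Freidlin and Sowers \cite{FS} and Spiliopoulos and Chronopoulou \cite{SC}). Here the drift is fixed and may oscillate at all scales, and the process is not Markov.

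Our main tool is an averaging estimate for one frequency band at a time (Lemma \ref{avg}). It combines the martingale correctors of Gordin \cite{Go} and Kushner \cite{Ks} with the conditional Gaussian smoothing used in stochastic sewing (L\^e \cite{Le}; Matsuda and Perkowski \cite{MP}). Above the wavelength $\ell$ this smoothing is too slow, and we use the transport by the drift instead.

Section 2 states the results and Section 3 proves them. Section 4 computes the bias explicitly for a Weierstrass drift.

\section{Main results}
Put $h=1/n$, $t_k=kh$ and $\Delta_kX=X^\e_{t_{k+1}}-X^\e_{t_k}$. As in \cite{NNS}, the LSE $\hat\theta_{n,\e}$ is a measurable minimizer, over $\overline\Theta$, of
\[
Q_{n,\e}(\theta):=n\sum_{k=0}^{n-1}\big|\Delta_kX-h\,b(X^\e_{t_k},\theta)\big|^2 .
\]
Fix $\alpha\in(0,1/2)$. Let $\cC^\alpha$ be the space of bounded $\alpha$-H\"older functions on $\R$, with norm $|\cdot|_\alpha$. Let $(x_t)$ solve $dx_t=b(x_t,\theta_0)dt$ from $x_0$. We work under the following conditions.
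\begin{itemize}
\item[(A1)] $\Theta$ is open, bounded and convex, and contains $\theta_0$.
\item[(A2)] The map $\theta\mapsto b(\cdot,\theta)$ is of class $C^2$ from a neighbourhood of $\overline\Theta$ into $\cC^\alpha$.
\item[(A3)] $\inf_xb(x,\theta_0)>0$.
\item[(A4)] $\int_0^1|b(x_t,\theta)-b(x_t,\theta_0)|^2dt>0$ for all $\theta\in\overline\Theta\setminus\{\theta_0\}$.
\item[(A5)] $I(\theta_0):=\int_0^1\partial_\theta b(x_t,\theta_0)\,\partial_\theta b(x_t,\theta_0)^\top dt$ is positive definite.
\end{itemize}
By (A3), $(x_t)$ is unique. Equation \eqref{sde} has an adapted solution, obtained as the limit of the solutions for Lipschitz drifts decreasing to $b$. Our results hold for every adapted solution. We set
\[
\ell:=\e^{1/(1-H)},\qquad
\beta_{n,\e}:=\ell^{2\alpha}(n\ell)^{(1-2H)_+},\qquad
\rho_\e:=\begin{cases}\e&(\alpha>\alpha_H),\\ \e\log(1/\e)&(\alpha=\alpha_H),\\ \e^{2\alpha/(1-H)}&(\alpha<\alpha_H).\end{cases}
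\]
For $\alpha>1/2-H$, and so for $\alpha\ge\alpha_H$, the Wiener integral $S_t(f):=\int_0^tf(x_s)dW^H_s$ is a bounded linear map from $\cC^\alpha$ to every $L^p(\Omega)$ (see Nualart \cite[Section 5.1]{Nu}). We write
\[
S(\theta_0):=S_1\big(\partial_\theta b(\cdot,\theta_0)\big),\qquad
Y_t:=b(x_t,\theta_0)\int_0^t\frac{dW^H_s}{b(x_s,\theta_0)} .
\]

\begin{thm}\label{T1}
Suppose that $b(\cdot,\theta_0)\in\cC^\alpha$ and that (A3) holds. Then $\sup_{t\le1}\|X^\e_t-x_t\|_{L^p}=O(\rho_\e)$ for every $p<\infty$. If $\alpha>\alpha_H$, then $\e^{-1}(X^\e_t-x_t)\to Y_t$ in $L^p$ for every $t\le1$.
\end{thm}

\begin{thm}\label{T2}
Suppose that (A1)--(A5) hold, $\e\to0$ and $\liminf\e n^{1-H}>0$. Then
\[
\hat\theta_{n,\e}-\theta_0=O_P(\rho_\e+\beta_{n,\e}).
\]
Suppose moreover that $\alpha>\alpha_H$ and that one of the following holds:
\begin{itemize}
\item[(1)] $H\ge1/2$;
\item[(2)] $H<1/2$ and $\e^{(2\alpha-H)/(1-H)}n^{1-2H}\to0$.
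\end{itemize}
Then
\begin{equation}\label{clt}
\e^{-1}(\hat\theta_{n,\e}-\theta_0)\to I(\theta_0)^{-1}S(\theta_0)\quad\text{in probability}.
\end{equation}
\end{thm}

For every $H$, the choice $n\asymp\e^{-1/(1-H)}$ gives \eqref{clt} when $\alpha>\alpha_H$, and the rate $\e^{2\alpha/(1-H)}$ when $\alpha<\alpha_H$. Both the exponent and the rate are sharp.

\begin{thm}\label{T3}
Let $0<\alpha\le\alpha_H$. There are a model satisfying (A1)--(A5), affine in $\theta\in\R^2$, a sequence $\e_j\downarrow0$ and a constant $c>0$ with the following properties. Put $(Y,\zeta)=(0,0)$ if $\alpha<\alpha_H$, and $(Y,\zeta)=(Y_1,I(\theta_0)^{-1}S(\theta_0))$ if $\alpha=\alpha_H$.
\begin{itemize}
\item[(1)] $P\big(X^{\e_j}_1-x_1-\e_jY\ge c\,\e_j^{2\alpha/(1-H)}\big)\to1$.
\item[(2)] If $H\ne1/2$, then for every sequence $(n_j)$ with $\e_jn_j\to\infty$,
\[
P\big(|\hat\theta_{n_j,\e_j}-\theta_0-\e_j\zeta|\ge c\,\e_j^{2\alpha/(1-H)}\big)\to1 .
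\]
Moreover, \eqref{clt} fails even in distribution when $\alpha=\alpha_H$.
\end{itemize}
\end{thm}

\begin{remark}
The case $H=1/2$ has to be excluded in Theorem \ref{T3}(2). There the functional $G$ in \eqref{dec} below is $\e$ times a martingale transform, up to an error $O_P(n^{-\alpha/2})$. Hence \eqref{clt} holds for every $\alpha>0$ once $n$ is large enough, although the Gaussian approximation of $X^\e$ can fail for $\alpha\le1/4$.
\end{remark}

\begin{remark}
The slow rate is a defect of the LSE and not of the data. In a model affine in $\theta$, minimize $\sum_k|X^\e_{t_k}-x_0-h\sum_{i<k}b(X^\e_{t_i},\theta)|^2$ instead. This is a linear regression with errors $\e W^H_{t_k}+O_{L^2}(n^{-\alpha H})$, and its normalized Gram matrix has a positive definite limit by (A5). Its error is thus $O_P(\e)$ as soon as $n^{-\alpha H}\le\e$.
\end{remark}

\begin{remark}
Unlike \cite{NNS}, we do not claim almost sure convergence. We also do not know whether the logarithm in $\rho_\e$ is needed at $\alpha=\alpha_H$.
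\end{remark}

\section{Proof}
We write $X=X^\e$, $W=W^H$, $b=b(\cdot,\theta_0)$, $\beta=\beta_{n,\e}$ and $\eta=h/\ell$, and we assume $\e\le1/2$. The range of $b$ lies in an interval $V=[v_-,v_+]$ with $v_->0$ and $v_+\ge1$. We denote by $\|\cdot\|_p$ the $L^p(\Omega)$ norm ($p\ge2$), by $|\cdot|_\infty$ the supremum norm, and by $E_s$ the conditional expectation given $\cF_s$. Constants may depend on $H$, $\alpha$, $p$, the model and a fixed number $c_1\ge1$, but not on $\e$, $h$ or the wavelength $r$.

\subsection{Auxiliary results}
The typical displacement in time $u$, and its inverse function, are
\[
\delta(u):=\max\{u,\e u^H\},\qquad \tau(r):=\min\{r,(r/\e)^{1/H}\}.
\]
Note that $\e\ell^H=\ell$ and that $\tau(r)/r$ is nondecreasing. Let $Z^s_t:=X_s+b(X_s)(t-s)+\e(W_t-W_s)$ be the process with the drift frozen at time $s$. For $0\le t-s\le u$, equation \eqref{sde} gives
\begin{equation}\label{freeze}
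\|X_t-X_s\|_p\le C\delta(u),\qquad \|b(X_t)-b(X_s)\|_p\le C\delta(u)^\alpha,\qquad \|X_t-Z^s_t\|_p\le Cu\,\delta(u)^\alpha .
\end{equation}

For $0<r\le1$, let $\cB_r$ be the space of bounded complex functions with Fourier transform supported in $\{1/2\le r|\xi|\le2\}$. Put $T_wg=g(\cdot+w)$.

\begin{lem}\label{LP}
Let $g\in\cB_r$.
\begin{itemize}
\item[(1)] $|g^{(j)}|_\infty\le C_jr^{-j}|g|_\infty$, and $g$ has a primitive bounded by $Cr|g|_\infty$.
\item[(2)] If $N$ is Gaussian with variance $\varsigma^2$, then $|Eg(\cdot+N)|_\infty\le Ce^{-c\varsigma^2/r^2}|g|_\infty$.
\item[(3)] If $0<w\le r$, then $1-T_w$ is invertible on $\cB_r$, with inverse of norm at most $Cr/w$.
\item[(4)] Every $f\in\cC^\alpha$ is a sum $f_*+\sum_rf_r$ over $r=1,\frac12,\frac14,\dots$, with $|f_*|_{C^2}\le C|f|_\alpha$, $f_r\in\cB_r$ and $|f_r|_\infty\le Cr^\alpha|f|_\alpha$.
\end{itemize}
\end{lem}
\begin{proof}
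For (1), (2) and (4), see \cite[Chapter 2]{BCD}. For (3), rescale to $r=1$. The multiplier $w/(1-e^{iw\xi})$ and its derivatives are bounded on $\{1/4\le|\xi|\le4\}$, uniformly in $w\le1$. After a smooth cutoff, its kernel is therefore bounded in $L^1$.
\end{proof}

\begin{lem}\label{gauss}
Given $\cF_s$, the process $(W_{s+u}-W_s)_{u>0}$ is Gaussian with a deterministic covariance. Its mean $w(u)$ is smooth and $\|w^{(j)}(u)\|_p\le C_ju^{H-j}$. For $s\le t\le t'$ and $a,a'\in\R$,
\begin{equation}\label{lnd}
\operatorname{Var}\big(aW_t+a'(W_{t'}-W_t)\,\big|\,\cF_s\big)\ge c\big\{a^2(t-s)^{2H}+a'^2(t'-t)^{2H}\big\}.
\end{equation}
\end{lem}
\begin{proof}
Split the Mandelbrot--Van Ness integral at time $s$. The part after $s$ is independent of $\cF_s$ and has variance $cu^{2H}$. The part before $s$ is a Wiener integral of $y\mapsto(u+y)^{H-1/2}-y^{H-1/2}$ over $y>0$, which can be differentiated in $u$. In \eqref{lnd}, conditioning further on $\cF_t$ gives the lower bound $ca'^2(t'-t)^{2H}$. Since $\operatorname{Var}(W_{t'}-W_t\mid\cF_s)\le(t'-t)^{2H}$, the triangle inequality then gives the lower bound $ca^2(t-s)^{2H}$.
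\end{proof}

The following averaging estimate is the basis of all upper bounds. In it, $h$ is an arbitrary mesh.

\begin{lem}\label{avg}
Let $0<\sigma\le h$, $Nh\le1$, $\mu\ge0$ and $z_k=\sigma^{-H}(W_{kh+\sigma}-W_{kh})$. Suppose that $r\le c_1\ell$ or $v_+h\le r$. Let $\gamma$ be a smooth function on $\R\times V\times\R$ such that $\gamma(\cdot,v,z)\in\cB_r$ and
\[
|\partial_z^j\gamma|\le(1+|z|)^3,\qquad|\partial_z^j\partial_v\gamma|\le\mu(1+|z|)^3\qquad(0\le j\le4).
\]
Then, with $\tau=\tau(r)$,
\begin{equation}\label{avgb}
\Big\|h\sum_{k=0}^{N-1}\gamma\big(X_{kh},b(X_{kh}),z_k\big)\Big\|_p\le C\Big\{\sqrt{\tau\vee h}+\Big(\mu+\frac\tau r\Big)r^\alpha\Big\}.
\end{equation}
\end{lem}
\begin{proof}
Put $z(t)=\sigma^{-H}(W_{t+\sigma}-W_t)$. For $s\ge0$ define
\[
\Gamma_u[\gamma](y,v):=E_s\,\gamma\big(y+\e(W_{s+u}-W_s),v,z(s+u)\big),\qquad
U_s(y,v):=h\sum_{kh\ge s}\Gamma_{kh-s}[\gamma]\big(y+v(kh-s),v\big).
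\]
The sum runs to infinity, so $U_s$ predicts the whole future sum for the frozen dynamics. Write $\sn F=\|\sup_{y,v}|F|\|_p$ and $q_s=h\sum_{kh\ge s}(1+(kh-s)/\tau)^{-2}$. We first prove that, for every $p$,
\begin{equation}\label{U}
\sn{U_s}+r\sn{\partial_yU_s}\le Cq_s,\qquad\sn{\partial_vU_s}\le C(\mu+\tau/r)q_s .
\end{equation}

\emph{Step 1: the case $r\le c_1\ell$.} Let $\lambda=\e u^H/r$. By \eqref{lnd}, the variance of $W_{s+u}$ given $\cF_s$ and $z(s+u)$ is at least $cu^{2H}$. Lemma \ref{LP}(2) therefore gives, for any $r$,
\begin{equation}\label{Gam}
\sn{\Gamma_u[\gamma]}\le Ce^{-c\lambda^2}.
\end{equation}
The same holds for $(r\partial_y)^i\partial_z^j\gamma$ with $j\le4$, and, with a factor $\mu$, for the $v$-derivatives of these functions. If $r\le c_1\ell$, then $\lambda\ge c(u/\tau)^H$. Differentiating a term of $U_s$ in $v$ produces the factor $\mu+u/r=\mu+(\tau/r)(u/\tau)$. Summation gives \eqref{U}.

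\emph{Step 2: the case $r>c_1\ell$ and $v_+h\le r$.} Now $\tau=r$ and $q_s\asymp r$. By \eqref{Gam}, the terms with $kh-s<r$ satisfy the bounds in \eqref{U}. For $u\ge r$ put $\nu=(\sigma/u)^{1-H}\le1$. Given $\cF_s$, the vector $(\e(W_{s+u}-W_s)/r,\,z(s+u))$ is Gaussian with mean
\[
\big(\e w(u)/r,\ \sigma^{-H}(w(u+\sigma)-w(u))\big).
\]
Its conditional covariance is its unconditional covariance minus the covariance of this mean. The unconditional variances are $\lambda^2$ and $1$, and the unconditional covariance is $\e\sigma^{-H}((u+\sigma)^{2H}-u^{2H}-\sigma^{2H})/(2r)$. By Lemma \ref{gauss}, for $j=1,2$ the operator $u^j\partial_u^j$ maps the mean to $O_{L^p}(\lambda+\nu)$ and the conditional covariance to $O((\lambda+\nu)^2)$.

For a Gaussian vector $N_u$ with mean $a_u$ and covariance $\Sigma_u$, we have $\partial_uEF(N_u)=a_u'\cdot E\nabla F(N_u)+\frac12\operatorname{tr}(\Sigma_u'E\nabla^2F(N_u))$. Using this twice, together with \eqref{Gam} for the derivatives of $\gamma$, we obtain
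\begin{equation}\label{Gamder}
u^j\sn{\partial_u^j\Gamma_u[\gamma]}\le C(\lambda+\nu)(1+\lambda)^3e^{-c\lambda^2}\qquad(j=1,2).
\end{equation}
The integral of the right side against $du/u$ over $[r,\infty)$ is bounded by a constant.

Let $u_0\in[r,2r]$ be the first value of $kh-s$ that is at least $r$, and let $T=T_{vh}$. A decaying sequence in $\cB_r$ satisfies
\[
\sum_{k\ge0}T^k\psi_k=(1-T)^{-1}\Big\{\psi_0+T\sum_{k\ge0}T^k(\psi_{k+1}-\psi_k)\Big\}.
\]
We apply this twice to $\psi_k=\psi(u_0+kh)$. The sum of the norms of the second differences is at most $h\int_{u_0}^\infty|\psi''|_\infty du$, and it also bounds $|\psi_1-\psi_0|_\infty$. By Lemma \ref{LP}(3),
\[
\Big|h\sum_{k\ge0}T^k\psi(u_0+kh)\Big|_\infty\le C\Big\{r|\psi(u_0)|_\infty+r^2\int_{u_0}^\infty|\psi''(u)|_\infty du\Big\}.
\]
Take for $\psi(u)$ the functions $\Gamma_u[\gamma]$, $\Gamma_u[r\partial_y\gamma]$, $\Gamma_u[\partial_v\gamma]$ and $(u/r)\Gamma_u[r\partial_y\gamma]$. By \eqref{Gam} and \eqref{Gamder}, the resulting bounds in the norm $\sn\cdot$ are $Cr$, $Cr$, $C\mu r$ and $Cr$. This proves \eqref{U}.

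\emph{Step 3: martingale decomposition.} Choose $0=s_0<\dots<s_m=Nh$ as follows. If $h\le\tau$, take grid points with gaps in $[\tau,2\tau]$, the last gap being possibly shorter. Then $q_{s_i}\le C\tau$. If $h>\tau$, divide each grid cell into $\lfloor h/\tau\rfloor$ equal parts. Then the sum of $q_{s_i}$ over one cell is at most $Ch$. In both cases $\sum_iq_{s_i}\le C$.

Let $v_i=b(X_{s_i})$ and
\begin{align*}
M_i&:=h\sum_{s_i\le kh<s_{i+1}}\gamma(Z^{s_i}_{kh},v_i,z_k)+U_{s_{i+1}}(Z^{s_i}_{s_{i+1}},v_i)-U_{s_i}(X_{s_i},v_i),\\
R_i&:=h\sum_{s_i\le kh<s_{i+1}}\big\{\gamma(X_{kh},b(X_{kh}),z_k)-\gamma(Z^{s_i}_{kh},v_i,z_k)\big\}
+U_{s_{i+1}}(X_{s_{i+1}},v_{i+1})-U_{s_{i+1}}(Z^{s_i}_{s_{i+1}},v_i).
\end{align*}
The sum in \eqref{avgb} equals $\sum_i(M_i+R_i)+U_0(x_0,v_0)-U_{Nh}(X_{Nh},v_m)$. The last two terms are $O_{L^p}(\tau\vee h)$.

The tower property gives $E_{s_i}M_i=0$. Moreover $\|M_i\|_p\le C(q_{s_i}+q_{s_{i+1}})$, and $M_i$ is measurable at the first grid time not smaller than $s_{i+1}$. After grouping by cells if $h>\tau$, we have $O(1/(\tau\vee h))$ martingale differences of norm $O(\tau\vee h)$. Burkholder's inequality yields $\|\sum_iM_i\|_p\le C\sqrt{\tau\vee h}$.

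By \eqref{freeze}, the positions compared in $R_i$ differ by $O_{L^{2p}}(\tau r^\alpha)$ and the velocities by $O_{L^{2p}}(r^\alpha)$. Hence \eqref{U} and H\"older's inequality give $\|R_i\|_p\le C(q_{s_i}+q_{s_{i+1}})(\mu+\tau/r)r^\alpha$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of the rates of convergence}
For $f\in\cC^\alpha$ define
\begin{gather*}
A_t(f):=\int_{x_0}^{X_t}f(y)dy-\int_0^t(fb)(X_s)ds,\qquad
J(f):=\sum_{k=0}^{n-1}\int_0^{\Delta_kX}\{f(X_{t_k}+y)-f(X_{t_k})\}dy,\\
D(f):=\int_0^1f(X_s)ds-h\sum_{k=0}^{n-1}f(X_{t_k}).
\end{gather*}
The functional that governs the LSE is
\begin{equation}\label{dec}
G(f):=\sum_{k=0}^{n-1}f(X_{t_k})\{\Delta_kX-hb(X_{t_k})\}=A_1(f)-J(f)+D(fb).
\end{equation}

\begin{prop}\label{P1}
For $f\in\cC^\alpha$ and $t\le1$ we have $\|A_t(f)\|_p\le C\rho_\e|f|_\alpha$. If $h\le c_1\ell$, then
\[
\|J(f)\|_p\le C\beta|f|_\alpha,\qquad\|D(f)\|_p\le C\delta(h)^{2\alpha}|f|_\alpha,\qquad\|G(f)\|_p\le C(\rho_\e+\beta)|f|_\alpha .
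\]
\end{prop}

We prove this one wavelength at a time. For $s\le u\le t$ put $y_u=\e(W_u-W_s)$ and $\phi_u=X_u-y_u$. Since $\phi'_u=b(X_u)$, we have
\begin{equation}\label{cell}
A_t(g)-A_s(g)=\int_0^{y_t}g(\phi_t+y)dy-\int_s^t\{g(\phi_u+y_u)-g(\phi_u)\}b(X_u)du .
\end{equation}

\begin{lem}\label{LA}
If $g\in\cB_r$ and $|g|_\infty\le1$, then $\|A_t(g)\|_p\le Cr^\alpha\min\{1,\e r^{H-1}\}$.
\end{lem}
\begin{proof}
Let $r\le\ell$. The first integral in $A_t(g)$ is $O(r)$. For the second, apply Lemma \ref{avg} to $\gamma=g(y)v$ and let the mesh tend to zero. Since $\sqrt r\le r^\alpha$, the result is $O(r^\alpha)$.

Let $r>\ell$, so that $\e r^H<r$. Cut $[0,t]$ into cells of length $h'=r/v_+$. By \eqref{cell}, the last incomplete cell contributes $O_{L^p}(\e r^H)$. On a full cell starting at $s$, replace $\phi_u$ by $X_s+b(X_s)(u-s)$ and $b(X_u)$ by $b(X_s)$ in \eqref{cell}. By \eqref{freeze} and Lemma \ref{LP}(1), the error is $O_{L^p}(\e r^{H+\alpha})$ per cell. The resulting expression is $\e r^H(\gamma-r^{-1}\int_0^{h'}\gamma_\sigma d\sigma)$, where
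\[
\gamma=\frac1{\e r^H}\int_0^{\e h'^Hz}g(y+vh'+y')dy',\qquad
\gamma_\sigma=\frac{rv}{\e r^H}\{g(y+v\sigma+\e\sigma^Hz)-g(y+v\sigma)\}.
\]
Here $(y,v)=(X_s,b(X_s))$, and $z$ is the normalized increment of $W$ of length $h'$ and $\sigma$, respectively. Up to a constant factor, these functions satisfy the hypotheses of Lemma \ref{avg} with $\mu=1$. The sum over all cells is therefore $O_{L^p}(\e r^{H-1+\alpha})$.
\end{proof}

\begin{lem}\label{LJ}
Let $h\le c_1\ell$, $\delta=\delta(h)$ and $R=r/\ell$. If $g\in\cB_r$ and $|g|_\infty\le r^\alpha$, then
\[
\|J(g)\|_p\le C\beta\min\{R^\alpha,R^{2\alpha-1}\},\qquad\|D(g)\|_p\le C\min\{\delta^\alpha r^\alpha,\delta r^{2\alpha-1}\}.
\]
\end{lem}
\begin{proof}
Lemma \ref{avg}, with $v_+c_1$ in place of $c_1$, applies to every $r$. Suppose that $\psi(\cdot,w)\in\cB_r$ and $|\partial_w^j\psi|\le C\delta^{-j}(1+|w|/\delta)^2$ for $j\le5$. With $\bar r=r\vee\delta$ and $0<\sigma\le h$, we claim that
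\begin{equation}\label{psi}
\Big\|h\sum_k\psi(X_{t_k},X_{t_k+\sigma}-X_{t_k})\Big\|_p\le C\big\{\tau(\bar r)^{1/2}+\tau(\bar r)\bar r^{\alpha-1}\big\}.
\end{equation}
Indeed, by \eqref{freeze}, replacing the increment by $b(X_{t_k})\sigma+\e\sigma^Hz_k$ costs $Ch\delta^{\alpha-1}$. Lemma \ref{avg} then applies with $\mu=h/\delta$, and $h/\delta=\tau(\delta)/\delta\le\tau(\bar r)/\bar r$.

Put $e(r)=r^{\alpha-1}\tau(r)^{1/2}$ and $B(r)=(\delta^2/h)\{e(r)+e(r)^2\}$. If $r\ge\delta$, we use \eqref{psi} with $\psi=r^{1-\alpha}\delta^{-2}\int_0^w\{g(y+y')-g(y)\}dy'$ and get $\|J(g)\|_p\le CB(r)$. If $r<\delta$, we write $J(g)=O(r^{1+\alpha})-\sum_kg(X_{t_k})\Delta_kX$, take $\psi=g(y)w/(r^\alpha\delta)$, and get $\|J(g)\|_p\le C(r/\delta)^\alpha B(\delta)$. Since $\delta\le c_1\ell$, it remains to show that $B(r)\le C\beta\min\{R^\alpha,R^{2\alpha-1}\}$ for $\delta\le r\le1$.

We have $\delta^2/h\le C\ell\eta^{2H-1}$. If $R\ge1$, then $e(r)=r^{\alpha-1/2}\ge1$, so $B(r)\le C\beta R^{2\alpha-1}$. If $R<1$, then $e(r)=\ell^{\alpha-1/2}R^s$ with $s=\alpha-1+1/(2H)$, so
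\[
B(r)\le C\ell^{2\alpha}\eta^{2H-1}(R^s+R^{2s}).
\]
For $H\le1/2$ we have $s\ge\alpha$, which suffices. For $H>1/2$, the condition $r\ge\delta$ gives $\eta^{2H-1}\le R^{2-1/H}$. The two exponents of $R$ then become $\alpha+1-1/(2H)$ and $2\alpha$, and both exceed $\alpha$.

For $D(g)$ with $r\ge\delta$, use \eqref{psi} with $\psi=r^{1-\alpha}\delta^{-1}\{g(y+w)-g(y)\}$ and average over $\sigma$. The right side of \eqref{psi} is at most $Cr^\alpha$. For $r<\delta$, apply Lemma \ref{avg} separately to the sum and to the integral in $D(g)$. Each is $O_{L^p}(r^\alpha\delta^\alpha)$.
\end{proof}

Proposition \ref{P1} now follows from Lemma \ref{LP}(4). For a smooth function $g$, such as $f_*$, \eqref{freeze} and \eqref{cell} give
\begin{equation}\label{smooth}
\|A_t(g)\|_p\le C\e|g|_{C^1},\qquad\|J(g)\|_p\le C\frac{\delta(h)^2}h|g|_{C^1},\qquad\|D(g)\|_p\le C\delta(h)|g|_{C^1}.
\end{equation}
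The bounds of Lemma \ref{LJ} form geometric series, and those of Lemma \ref{LA} add up to
\[
\sum_{r\le\ell}r^{2\alpha}+\e\sum_{\ell<r\le1}r^{2\alpha+H-1}\le C\rho_\e .
\]
The exponent $\alpha_H$ comes from the last sum.

Since $\int_{x_0}^{x_t}dy/b(y)=t$, we have $A_t(1/b)=\int_{x_t}^{X_t}dy/b(y)$. Hence
\begin{equation}\label{mvt}
X_t-x_t=b(\tilde x_t)A_t(1/b)
\end{equation}
for some $\tilde x_t$ between $x_t$ and $X_t$. This proves the first assertion of Theorem \ref{T1}. The next lemma transfers bounds on $G$ to the LSE. We write $\dot b=\partial_\theta b(\cdot,\theta_0)$.

\begin{lem}\label{red}
Assume (A1)--(A5). Let $\e\to0$, $n\to\infty$ and $\varrho\to0$, and suppose that $\|G(f)\|_p\le C_p\varrho|f|_\alpha$ for all $f$ and $p$. Then $\hat\theta_{n,\e}-\theta_0=I(\theta_0)^{-1}G(\dot b)+o_P(\varrho)$.
\end{lem}
\begin{proof}
With $g_\theta=b(\cdot,\theta)-b$, we have
\[
Q_{n,\e}(\theta)-Q_{n,\e}(\theta_0)=h\sum_kg_\theta(X_{t_k})^2-2G(g_\theta).
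\]
By Morrey's embedding $W^{2,2d}(\Theta)\subset C^{1,1/2}(\overline\Theta)$, the map $\theta\mapsto G(g_\theta)$ has $C^{1,1/2}$ norm $O_P(\varrho)$. By the first assertion of Theorem \ref{T1}, the other term converges in probability in $C^2(\overline\Theta)$ to $\int_0^1g_\theta(x_t)^2dt$. Thus (A4) gives consistency. With probability tending to one the LSE is then a critical point, and Taylor's formula gives
\[
(I(\theta_0)+o_P(1))(\hat\theta_{n,\e}-\theta_0)=G\big(\partial_\theta b(\cdot,\hat\theta_{n,\e})\big)=G(\dot b)+o_P(\varrho).\qedhere
\]
\end{proof}

The rate in Theorem \ref{T2} follows with $\varrho=\rho_\e+\beta$. Along subsequences on which this quantity stays away from zero, the rate is trivial because $\Theta$ is bounded.

\subsection{Proof of asymptotic normality}
\begin{lem}\label{lim}
If $\alpha>\alpha_H$ and $f\in\cC^\alpha$, then $\e^{-1}A_t(f)\to S_t(f)$ in $L^p$.
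\end{lem}
\begin{proof}
For smooth $g$ we have $S_t(g)=g(x_t)W_t-\int_0^t(g'b)(x_u)W_udu$. Comparing this with \eqref{cell} for $s=0$, and using $\|X_u-x_u\|_{2p}\le C\rho_\e$, we obtain for any $\alpha$
\begin{equation}\label{lin}
\|\e^{-1}A_t(g)-S_t(g)\|_p\le C\rho_\e^\alpha|g|_{C^2}.
\end{equation}
Choose $\alpha'\in(\alpha_H,\alpha)$. By Proposition \ref{P1} with exponent $\alpha'$, the maps $\e^{-1}A_t-S_t:\cC^{\alpha'}\to L^p$ are uniformly bounded. The mollifications of $f$ converge to $f$ in $\cC^{\alpha'}$, and the lemma follows.
\end{proof}

Lemma \ref{lim} and \eqref{mvt} complete the proof of Theorem \ref{T1}. Under condition (1) or (2) of Theorem \ref{T2}, we have $\delta(h)^{2\alpha}\le C\beta=o(\e)$. Hence $\e^{-1}G(\dot b)\to S(\theta_0)$ by \eqref{dec}, Proposition \ref{P1} and Lemma \ref{lim}. Lemma \ref{red} with $\varrho=\e$ gives \eqref{clt}.

\subsection{Proof of sharpness}
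For $\kappa,v,\eta>0$ put
\begin{gather*}
\chi(u):=e^{i\kappa vu-\kappa^2u^{2H}/2},\qquad K(\kappa,v):=\int_0^\infty\chi(u)du,\qquad\varphi(\kappa,v):=1+i\kappa vK(\kappa,v),\\
c_\eta(u):=\tfrac12\{(u+\eta)^{2H}-u^{2H}-\eta^{2H}\},\\
m_\eta(\kappa,v):=-\frac{\kappa^2}{2\eta}\int_0^\infty c_\eta(u)\chi(u)du+\frac1{2\eta}\int_0^\eta\big(\overline{\chi(u)}-1\big)du .
\end{gather*}
Integration by parts shows that $\varphi$ is the characteristic function, at $\kappa v$, of the Weibull law with tail $e^{-\kappa^2u^{2H}/2}$. In particular $|\varphi|<1$. For $H\ne1/2$, dominated convergence gives, locally uniformly in $v$,
\begin{equation}\label{m0}
m_0:=\lim_{\eta\downarrow0}\eta^{(1-2H)_+}m_\eta=\begin{cases}\kappa^2K/4&(H<1/2),\\-\varphi/2&(H>1/2).\end{cases}
\end{equation}
We have $\IM K>0$, as it is the sine transform of a strictly decreasing function. We have $\RE K>0$, as it is $\pi$ times a symmetric $2H$-stable density. Therefore
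\begin{equation}\label{sign}
\IM m_0>0\quad(H<1/2),\qquad\IM m_0<0\quad(H>1/2).
\end{equation}
Finally, $c_\eta(u)$ is the covariance of two adjacent increments of $W$, so $|c_\eta(u)|\le\eta^Hu^H$. This gives
\begin{equation}\label{large}
|m_\eta+\tfrac12|\le C(\eta^{H-1}\kappa^{1-1/H}+\eta^{-1}\kappa^{-1/H}),\qquad|\varphi-1|\le Cv\kappa^{1-1/H}.
\end{equation}

In the rest of this section, $b$ is a lacunary series satisfying (A3):
\[
b(x)=a_0+\sum_{\xi\in\{1,2,4,\dots\}}a_\xi\cos\xi x,\qquad|a_\xi|\le C\xi^{-\alpha}.
\]
Such a series belongs to $\cC^\alpha$. We consider a sequence along which $\e\to0$, $h=o(\ell^{2\alpha})$ and $\eta\to\bar\eta\in[0,\infty]$, and we select frequencies $\xi$ with $\xi\ell\to\kappa\in(0,\infty)$. We put $a=a_\xi$, $g(x)=e^{i\xi x}$ and $\langle F\rangle=\int_0^1F(\kappa,b(x_t))dt$. The symbol $\simeq$ denotes equality up to $o_{L^2}(\ell^\alpha)$.

\begin{prop}\label{P2}
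If $0<\bar\eta<\infty$, then $G(g)\simeq a\langle m_{\bar\eta}\rangle$. If $\bar\eta=0$, then
\[
A_1(g)\simeq-\tfrac a2\langle\varphi\rangle,\qquad\eta^{1-2H}J(g)\simeq-\tfrac a4\langle\kappa^2K\rangle,
\]
and, for $H\ne1/2$, $\eta^{(1-2H)_+}G(g)\simeq a\langle m_0\rangle$.
\end{prop}

\begin{lem}\label{mode}
Let $\omega=\omega_\e$ converge uniformly to a bounded function $\omega_0$, with $|\omega'|_\infty\le\ell^{-1/2}$. Put $\langle F\rangle_\omega=\int_0^1\omega_0(x_t)F(\kappa,b(x_t))dt$ and $z_k=h^{-H}(W_{t_{k+1}}-W_{t_k})$. Then
\begin{equation}\label{ma}
h\sum_k(\omega g)(X_{t_k})\simeq\tfrac a2\langle i\kappa K\rangle_\omega .
\end{equation}
If $\bar\eta<\infty$, then for $j=1,2$, and uniformly in $\vartheta\in[0,1]$,
\begin{align}
h\sum_k(\omega g)(X_{t_k})z_k^j&\simeq\tfrac a2\Big\langle i\kappa\int_0^\infty\chi(u)p_j(u)du\Big\rangle_\omega,\label{mb}\\
h\sum_k(\omega g)(X_{t_k})b(X_{t_k+\vartheta h})&\simeq\tfrac a2\big\langle i\kappa vK+\overline{\chi(\vartheta\bar\eta)}\big\rangle_\omega.\label{mc}
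\end{align}
Here $p_1=i\kappa\bar\eta^{-H}c_{\bar\eta}$ (zero if $\bar\eta=0$) and $p_2=1+p_1^2$. Formula \eqref{ma}, and formula \eqref{mc} with $\vartheta=0$, also hold with time integrals in place of the sums.
\end{lem}
\begin{proof}
Each summand has the form $(\omega g)(X_t)z_k^jb(X_{t'})^\iota$, with $t=t_k$, $t'=t+\vartheta h$ and $\iota\in\{0,1\}$. We allow $\vartheta$ to depend on $\e$ and, passing to subsequences, assume that it converges. Put $M=(\log(1/\ell))^{1/H}$. The terms with $t<M\ell$ are negligible. For the others, let $s=t-M\ell$, $Z=Z^s$ and $v=b(X_s)$.

We have $X_t-Z_t=\int_s^t(b(X_u)-v)du$, and $\|X_u-Z_u\|_p\le C(M\ell)^{1+\alpha}$ at all the times involved. By Taylor's formula, the summand equals
\begin{equation}\label{taylor}
\omega(X_s)z_k^je^{i\xi Z_t}\Big\{v^\iota+i\xi v^\iota\int_s^t(b(Z_u)-v)du+\iota\,(b(Z_{t'})-v)\Big\}
\end{equation}
up to an $L^2$ error of order $M^3(\ell^{1/2}+\ell^{\alpha(1+\alpha)})=o(\ell^\alpha)$. Insert the Fourier series of $b$ in $b(Z_u)$ and $b(Z_{t'})$. The frequency $-\xi$ contributes
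\begin{equation}\label{res}
\frac a2\,\omega(X_s)z_k^j\Big\{i\xi\ell\,v^\iota\int_0^Me^{i\xi(Z_t-Z_{t-u\ell})}du+\iota\,e^{i\xi(Z_t-Z_{t'})}\Big\}.
\end{equation}
Let $N_k$ be the difference of \eqref{taylor} and \eqref{res}. It is bounded in $L^2$ and $\cF_{t_{k+1}}$-measurable.

If $(\Psi,z_k)$ is Gaussian given $\cF_s$ and $\Psi$ has conditional variance $\varsigma^2$, a direct computation gives
\begin{equation}\label{cf}
\|E_s[z_k^je^{i\Psi}]\|_2\le Ce^{-\varsigma^2/4}\qquad(j\le2).
\end{equation}
Every exponential in $N_k$ is $e^{i(\xi Z_t+\xi'Z_u)}$ with $|\xi+\xi'|\ge\xi/2$. By \eqref{lnd}, its phase has $\varsigma^2\ge cM^{2H}$. Hence $\|E_sN_k\|_2\le CMe^{-cM^{2H}}$, which is smaller than any power of $\ell$. The variables $N_k-E_{t_k-M\ell}N_k$ are orthogonal when their times differ by at least $M\ell+h$. Therefore
\[
\Big\|h\sum_kN_k\Big\|_2\le C\sqrt{M\ell+h}=o(\ell^\alpha).
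\]

It remains to average \eqref{res}. The same argument shows that
\[
F(u):=h\sum_k\omega(X_s)v^\iota z_k^je^{i\xi(Z_t-Z_{t-u\ell})}
\]
has $L^2$ norm at most $C(\sqrt{M\ell+h}+e^{-cu^{2H}})$. By dominated convergence, it suffices to find the limit of $F(u)$ for fixed $u$. By Theorem \ref{T1}, we may replace $\omega(X_s)$ and $v$ by $\omega_0(x_t)$ and $b(x_t)$. The remaining random factor is $z_k^je^{i\xi\e(W_t-W_{t-u\ell})}$. Its mean does not depend on $k$ and tends to $p_j(u)e^{-\kappa^2u^{2H}/2}$, where $p_0=1$. It is a function of at most two normalized increments of $W$ of length $O(\ell)$. The correlations between such increments at distance at least $\sqrt\ell$ tend to zero uniformly, and hence so do the covariances of these factors. Thus $F(u)\to\langle v^\iota\chi(u)p_j(u)\rangle_\omega$ in $L^2$. In the same way, the last term of \eqref{res} produces $\overline{\chi(\vartheta\bar\eta)}$.

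For the time integrals, choose a mesh so fine that the sums and the integrals differ by $o_{L^2}(\ell^\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
By \eqref{sde},
\begin{equation}\label{G2}
G(g)=\eta^{H-1}h\sum_kg(X_{t_k})z_k+\int_0^1h\sum_kg(X_{t_k})\{b(X_{t_k+\vartheta h})-b(X_{t_k})\}d\vartheta .
\end{equation}
For $0<\bar\eta<\infty$, the assertion follows from \eqref{mb} and \eqref{mc} with $\omega=1$.

Let $\bar\eta=0$ and $\delta=\e h^H=\ell\eta^H$. The formula for $A_1(g)$ is the integral version of \eqref{mc}. Next, $J(g)=\xi\ell\,\eta^{2H-1}h\sum_k\psi(X_{t_k},\Delta_kX)$, where
\[
\psi(y,w)=e^{i\xi y}\,\frac{e^{i\xi w}-1-i\xi w}{i\xi^2\delta^2}.
\]
Replacing $\Delta_kX$ by $hb(X_{t_k})+\delta z_k$ in this average costs $O(h\delta^{\alpha-1})=o(\ell^\alpha)$. The function $\psi(y,hv+\delta z)-\frac i2g(y)z^2$ is $C(\eta^H+\eta^{1-H})$ times a function admissible in Lemma \ref{avg} with $\mu=1$. Its average is therefore also $o_{L^2}(\ell^\alpha)$, and \eqref{mb} with $j=2$ gives the formula for $J(g)$. Finally, $\|D(gb)\|_2\le C\delta^{2\alpha}\ell^{-\alpha}=o(\ell^\alpha)$, so \eqref{dec} and \eqref{m0} give the last assertion.
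\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Step 1: the model.} If $H\ne1/2$, then by \eqref{m0} and \eqref{sign} there are $\eta_0\in(0,1)$ and $c_2>0$ such that $\eta^{(1-2H)_+}\IM m_\eta(1,v)$ has a constant sign and modulus at least $c_2$ for $0<\eta\le\eta_0$ and $v\in[1,3]$. If $H=1/2$, put $\eta_0=1$. By \eqref{large}, there is a power of two $\kappa_*\ge2$ such that
\begin{equation}\label{kstar}
\RE m_\eta(\kappa_*,v)\le-\tfrac14,\qquad\RE\{\varphi(1,v)+\varphi(\kappa_*,v)\}>0\qquad(\eta\ge\eta_0,\ v\in[1,3]).
\end{equation}
Let $\xi_j=2^{j!}$, let $\Theta$ be the open unit disc, and put $\theta_0=0$ and
\[
b(x,\theta)=2+\sum_{j\ge j_0}\xi_j^{-\alpha}\big\{\cos\xi_jx+\theta_1\sin\xi_jx+(1+\theta_2)\cos\kappa_*\xi_jx\big\}.
\]
We take $j_0$ so large that $\kappa_*\xi_j<\xi_{j+1}$ and $2\sum_{j\ge j_0}\xi_j^{-\alpha}\le1$. Then $1\le b\le3$.

Let $f_i=\partial_{\theta_i}b$. Integrate $u_1f_1+u_2f_2$ against $\xi_j^\alpha e^{-i\xi_jx}\phi(x)$ and against $\xi_j^\alpha e^{-i\kappa_*\xi_jx}\phi(x)$, where $\phi\in C_c^\infty(x_0,x_1)$ has integral one. The limits are $u_1/(2i)$ and $u_2/2$. So $f_1$ and $f_2$ are linearly independent on $[x_0,x_1]$, and (A4) and (A5) hold.

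Take $\e=\e_j=\xi_j^{H-1}$, so that $\ell=1/\xi_j$ and $\e\le\ell^{2\alpha}$. Split each of $b,f_1,f_2$ as $f^<+f^=+f^>$, according to whether the index is smaller than, equal to or larger than $j$. The constant belongs to $b^<$. The terms of $f^=$ have amplitude $a=\ell^\alpha$. We have $|f^<|_{C^2}\le\ell^{-o(1)}$, and for $\alpha'<\alpha$ the norm $|f^>|_{\alpha'}$ is smaller than any power of $\ell$. Write $S^*=S_1$ if $\alpha=\alpha_H$, and $S^*=0$ otherwise. By \eqref{smooth} and \eqref{lin},
\begin{equation}\label{low}
A_1(f_i^<)=\e S^*(f_i)+o_P(\ell^{2\alpha}),\qquad A_1(1/b^<)=\e S^*(1/b)+o_P(\ell^{2\alpha}).
\end{equation}

\emph{Step 2: the process.} With $\omega=(b^<)^{-2}$, we have
\[
\frac1b=\frac1{b^<}-\omega b^=+\omega\Big\{\frac{(b^=+b^>)^2}b-b^>\Big\}.
\]
The last term has norm $O(\ell^\alpha)$ in $\cC^{3\alpha/4}$. By Proposition \ref{P1} with this exponent, it contributes $O_P(\ell^{5\alpha/2})$ to $A_1(1/b)$. Integration by parts gives $\int_{x_0}^{X_1}\omega b^=dy=O_P(\ell)$. Hence \eqref{low} and the integral version of \eqref{mc} yield
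\[
A_1(1/b)=\e S^*(1/b)+\frac{\ell^{2\alpha}}2\int_0^1\frac{\RE\{\varphi(1,b(x_t))+\varphi(\kappa_*,b(x_t))\}}{b(x_t)^2}dt+o_P(\ell^{2\alpha}).
\]
Assertion (1) follows from \eqref{mvt} and \eqref{kstar}.

\emph{Step 3: fine sampling.} For (2), it suffices to treat subsequences with $\eta\to\bar\eta\in[0,\infty]$, with a constant $c$ that does not depend on $\bar\eta$. Note that $h=o(\e)$, so $h=o(\ell^{2\alpha})$. Let $f=f_1$ or $f_2$. By \eqref{ma} with $\omega=f^<$, the sum and the integral in $D(f^<b^=)$ have the same leading term. Together with \eqref{dec} and \eqref{low}, this gives
\begin{equation}\label{split}
G(f)=\e S^*(f)+G(f^=)+G(f^>)+\{D(f^<b^<)-J(f^<)\}+o_P(\ell^{2\alpha}).
\end{equation}
Let $\bar\eta<\infty$. Then $G(f^>)=o_P(\beta)$ by Proposition \ref{P1} with a smaller exponent, and the term in braces is $o_P(\beta)$ by \eqref{smooth}. If $\bar\eta\le\eta_0$, the imaginary part of Proposition \ref{P2} with $\xi=\xi_j$ gives
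\begin{equation}\label{b1}
|G(f_1)-\e S^*(f_1)|\ge(c_2+o_P(1))\beta\ge(c_2+o_P(1))\ell^{2\alpha}.
\end{equation}
If $\eta_0<\bar\eta<\infty$, its real part with $\xi=\kappa_*\xi_j$ gives
\begin{equation}\label{b2}
G(f_2)-\e S^*(f_2)\le(-\tfrac14+o_P(1))\ell^{2\alpha}.
\end{equation}

\emph{Step 4: coarse sampling.} We show that \eqref{b2} also holds if $\bar\eta=\infty$. Now $\delta(h)=h$, so $G(f_2^>)=O_P(|f_2^>|_\infty)$ is negligible. For $\sigma\le h$ we have $X_{t_k+\sigma}-X_{t_k}=\sigma b^<(X_{t_k})+O_{L^p}(h^{1+\alpha}+\e h^H)$. Taylor's formula and Theorem \ref{T1} give
\[
D(f_2^<b^<)-J(f_2^<)=\frac{h^2}2\sum_k\big(f_2^<(b^<)'b^<\big)(X_{t_k})+o_P(\e)=\frac h2\int_{x_0}^{x_1}f_2^<(b^<)'dy+o_P(\e).
\]
The last integral is bounded, because $|\xi'\int_{x_0}^{x_1}\cos(\xi y)\sin(\xi'y)dy|\le C$ for all powers of two $\xi,\xi'$. Since $h=o(\e)$, the term in braces in \eqref{split} is $o_P(\e)$.

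It remains to prove that $G(g)=-a/2+o_P(a)$ for $\xi=\kappa_*\xi_j$. We use \eqref{G2}. By Lemma \ref{avg}, its first term is $\eta^{H-1}O_P(\ell^\alpha)=o_P(a)$. In the second term we may replace $b$ by $b^=$, at a cost $O_P(h\ell^{-o(1)})=o_P(a)$. The product $gb^=$ equals $a/2$ plus $a$ times exponentials with frequencies of modulus at least $1/\ell$. By Lemma \ref{avg},
\[
h\sum_k(gb^=)(X_{t_k})=a/2+o_P(a).
\]
Fix $M>0$, let $\vartheta h\ge M\ell$, and let $\xi'$ be a frequency of $b^=$. Freezing the drift at time $t_k+\vartheta h-M\ell$ shows that $\|E_{t_k}e^{i\xi'X_{t_k+\vartheta h}}\|_2\le e^{-cM^{2H}}+o(1)$. After subtracting these conditional means, the summands are martingale differences. Thus
\[
\Big\|h\sum_kg(X_{t_k})b^=(X_{t_k+\vartheta h})\Big\|_2\le Ca\big(e^{-cM^{2H}}+o(1)\big).
\]
The excluded values of $\vartheta$ have measure $M/\eta\to0$. Letting $M\to\infty$ proves the claim, and \eqref{b2} follows.

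\emph{Step 5: the estimator.} On the event $|\hat\theta_{n,\e}|=1$, the inequality in (2) holds up to an event of vanishing probability. Otherwise the normal equations give $G(\dot b)=I_n\hat\theta_{n,\e}$, where $I_n=h\sum_k(\dot b\dot b^\top)(X_{t_k})$ is bounded and tends to $I(\theta_0)$ in probability. Then
\[
G(\dot b)-\e S^*(\dot b)=I_n(\hat\theta_{n,\e}-\e\zeta)+o_P(\e),
\]
and the inequality follows from \eqref{b1} or \eqref{b2}. If $\alpha=\alpha_H$, Steps 3 and 4 show that one component of $\e^{-1}G(\dot b)-S(\theta_0)$ tends in probability to a nonzero constant or to $\pm\infty$. So $\e^{-1}G(\dot b)$ does not converge in distribution to $S(\theta_0)$, as it would if \eqref{clt} held in distribution.
\end{proof}

\section{An example}
Theorem \ref{T3} uses a sparse sequence of noise levels in order to cover all sample sizes. Under fine sampling, a drift that is rough at every scale shows the bias at every small noise level. Consider the Weierstrass model
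\[
b(x,\theta)=a_0+\sum_{j\ge0}2^{-j\alpha}(\cos2^jx+\theta\sin2^jx),\qquad a_0>\frac1{1-2^{-\alpha}},\quad\Theta=(-1,1),\quad\theta_0=0 .
\]
Conditions (A1)--(A5) are checked as in Step 1 above. With $m_0$ from \eqref{m0}, define
\[
\Pi(\ell):=\sum_{j\in\mathbb Z}(2^j\ell)^{-2\alpha}\int_0^1\IM m_0\big(2^j\ell,b(x_t,0)\big)dt .
\]
For $H<1/2$ we have $|m_0|\le C\min\{\kappa,1\}$, because $|K|\le C\min\{\kappa^{-1},\kappa^{-1/H}\}$. For $H>1/2$ we have $|m_0|\le C\min\{\kappa^{1/H-1},1\}$, because the Weibull density then has bounded variation. So the series converges locally uniformly in both cases of the next theorem. Since $\Pi(2\ell)=\Pi(\ell)$, \eqref{sign} shows that $\Pi$ is bounded away from zero. It is positive for $H<1/2$ and negative for $H>1/2$.

\begin{thm}\label{T4}
In the Weierstrass model, let $H\ne1/2$, $\e\to0$, $\e n^{1-H}\to\infty$ and $\beta_{n,\e}\to0$.
\begin{itemize}
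\item[(1)] If $\alpha<\alpha_H$, then $I(\theta_0)\hat\theta_{n,\e}=\beta_{n,\e}\{\Pi(\ell)+o_P(1)\}$.
\item[(2)] If $\alpha>\alpha_H$ and $H<1/2$, then $I(\theta_0)\hat\theta_{n,\e}=\e S(\theta_0)+\beta_{n,\e}\Pi(\ell)+o_P(\e+\beta_{n,\e})$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma \ref{red}, it suffices to expand $G(\dot b)$, where $\dot b=\sum_j2^{-j\alpha}\sin2^jx$. We may assume that $\log_2\ell$ converges modulo one. Since $\eta\to0$, Proposition \ref{P1} gives $D(\dot bb)=o_P(\beta)$. For fixed $L$, Proposition \ref{P2} applies to the finitely many terms with $1/L\le2^j\ell\le L$. By Lemma \ref{LJ}, the other terms contribute at most $C\beta(L^{-\alpha}+L^{2\alpha-1})$ to $\|J(\dot b)\|_2$.

In case (1), Lemma \ref{LA} shows that they contribute at most $C\ell^{2\alpha}(L^{-2\alpha}+L^{2\alpha+H-1})$ to $\|A_1(\dot b)\|_2$. In case (2), $A_1(\dot b)=\e S(\theta_0)+o_P(\e)$ by Lemma \ref{lim}. Letting $L\to\infty$ proves both assertions.
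\end{proof}

Condition (2) of Theorem \ref{T2} says exactly that $\beta_{n,\e}=o(\e)$, so Theorem \ref{T4}(2) shows that it cannot be weakened.

The simulations in \cite{NNS} use $H=0.75$ and $H=0.25$, for which $\alpha_H$ equals $1/8$ and $3/8$. For $H=0.75$ and $\alpha=1/16$, the finely sampled LSE in the Weierstrass model underestimates $\theta_0$ by an amount of exact order $\sqrt\e$. For $H=0.25$ and $\alpha=0.3$, the Gaussian variable $I(\theta_0)^{-1}S(\theta_0)$ is well defined, yet the LSE overestimates $\theta_0$ by an amount of order $\e^{0.8}\sqrt{n\ell}$.

\end{document}
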